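# A Short Proof of the Causal Embedding Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal embedding theorem of Manjunath and de Clercq concerns a continuous driven system on compact metric spaces that is state-input invertible and has the unique solution property. When its inputs are orbits of a surjective map, the dynamics on pairs of successive states is a factor of the inverse-limit system of that map. When the map is a homeomorphism, the two are conjugate. We give a short, self-contained proof, including the existence and continuity of the universal semi-conjugacy. Along a trajectory, the input history determines the pair of states, the pair determines the last input, and, for an invertible map, the last input determines the history. A single elementary compactness lemma supplies the continuity of the first two maps, and the theorem is read off from this cycle. No nonautonomous attractors, set-valued maps or contraction properties are used.

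**Keywords** Causal Embedding, Driven Dynamical Systems, Inverse Limits, Koopman Operator.

## Introduction

Reconstructing a dynamical system from its measurements has been a central theme of nonlinear science since the delay embedding theorem of Takens [1]. In reservoir computing [2], the measurements drive a second system, whose states take the place of delay coordinates. Manjunath and de Clercq [3] found conditions on the driven system under which two successive states faithfully represent every homeomorphism of the input space. This is their causal embedding theorem. It also appears as Theorems 1 and 2 in the later version of their paper, written with Steynberg [4].

The existing proof has two layers. The first constructs a continuous map $h$ from input histories to states, called the universal semi-conjugacy. In [5] this is done by forming nested intersections of images of the state space, identifying these with values of solutions, and proving semicontinuity of the resulting set-valued map. The second layer uses $h$ to verify that the observable in the theorem is surjective, intertwines the dynamics, and is injective in the invertible case [4]. The continuity of $h$ is the principle that echo states imply fading memory. It goes back to Jaeger [2] and was generalized by Manjunath [6] and by Ortega and Rossmannek [7].

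Here we treat both layers together. We regard the input history, the pair of states and the last input as three functions on one compact space of trajectories, and ask which determines which. Each of the three hypotheses answers one such question. The resulting maps intertwine the dynamics because, in all three descriptions, the dynamics simply advances the time index.

The ingredients are known. The set of input-solution pairs is also the basic object of [7]. That unique solutions depend only on past inputs is proved in [8, Proposition 2.1]. Recovering an input from two states, and then its history by inverting the map, is the idea of [3, 4]. Our lemma is a textbook property of quotient maps [9, §§22, 26]. Our contribution is the arrangement, which makes the complete proof about as long as the second layer alone. No result of [2–8] is assumed.

## Causal Embedding and the Koopman Operator

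Throughout, $U$ and $X$ are nonempty compact metric spaces, and sequence spaces carry the product topology. A *driven system* is a continuous map $g:U\times X\to X$. A sequence $x\in X^{\mathbb Z}$ is a *solution* for the input $u\in U^{\mathbb Z}$ if

$$
x_{n+1}=g(u_n,x_n)\qquad\text{for all } n\in\mathbb Z, \tag{1}
$$

and we then call $(u,x)$ a *run*. The *reachable set* $X_U$ consists of all states that occur on runs. The system $g$ is *state-input invertible* (SI-invertible) if $g(\cdot,a)$ is injective for each $a\in X$. It has the *unique solution property* (USP) if every input has exactly one solution.

Let $\overleftarrow U$ be the space of left-infinite sequences $w=(\ldots,w_{-2},w_{-1})$ in $U$. The *history* of an input $u$ at time $n$ is $\overleftarrow u^{\,n}:=(\ldots,u_{n-2},u_{n-1})\in\overleftarrow U$. On $\overleftarrow U$, the map $r$ deletes the last entry and the map $\sigma_v$ appends $v\in U$. A *universal semi-conjugacy* is a continuous surjection $h:\overleftarrow U\to X_U$ such that

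$$
h(\sigma_v w)=g(v,h(w))\qquad\text{for all } v\in U,\ w\in\overleftarrow U. \tag{2}
$$

It defines the continuous observable $H_2(w):=(h(rw),h(w))$.

Now let $T:U\to U$ be surjective, but not necessarily continuous. An *orbit* is a bi-infinite sequence with $u_{n+1}=Tu_n$, and a *$T$-run* is a run whose input is an orbit. The *inverse-limit system* of $T$ is

$$
\widehat U_T:=\{w\in\overleftarrow U: Tw_{n-1}=w_n\text{ for all }n<0\},\qquad \widehat Tw:=(\ldots,w_{-2},w_{-1},Tw_{-1}).
$$

The pairs of successive states on $T$-runs form the set

$$
Y_T:=\{(x_{n-1},x_n): (u,x)\text{ is a $T$-run},\ n\in\mathbb Z\}\subset X\times X.
$$

By a *semi-conjugacy* between two systems we mean a continuous surjection that intertwines their maps. A *conjugacy* is a semi-conjugacy that is a homeomorphism.

**Theorem (Causal Embedding Theorem).** *Let $g$ be an SI-invertible driven system, and let $T:U\to U$ be any surjective map.*

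*(i) There are maps $G_T:Y_T\to Y_T$ and $\Gamma:Y_T\to U$ such that, on every $T$-run and for every $n$,*

$$
G_T(x_{n-1},x_n)=(x_n,x_{n+1}),\qquad \Gamma(x_{n-1},x_n)=u_n .
$$

*(ii) Suppose that $g$ also has the USP. Then it has exactly one universal semi-conjugacy $h$, and $h(\overleftarrow u^{\,n})=x_n$ on every run. The map $H_2$ restricts to a semi-conjugacy from $(\widehat U_T,\widehat T)$ onto $(Y_T,G_T)$. In addition, a map $D$ depending only on $g$ restricts to a semi-conjugacy from $(Y_T,G_T)$ onto $(U,T)$.*

*(iii) If $g$ has the USP and $T$ is a homeomorphism, then both restrictions are conjugacies. In particular, $H_2$ embeds $\widehat U_T$ in $X\times X$.*

This contains statements (i)–(iii) of [3] under the same hypotheses. The assertions about $D$ are a by-product of the proof. Under (ii), the following diagram commutes:

$$
\begin{array}{ccccc}
\widehat U_T & \xrightarrow{\ H_2\ } & Y_T & \xrightarrow{\ D\ } & U\\
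\big\downarrow{\scriptstyle\widehat T} & & \big\downarrow{\scriptstyle G_T} & & \big\downarrow{\scriptstyle T}\\
\widehat U_T & \xrightarrow{\ H_2\ } & Y_T & \xrightarrow{\ D\ } & U
\end{array} \tag{3}
$$

The Koopman operator of the inverse-limit system is $\mathcal Kf=f\circ\widehat T$. When $X\subset\mathbb R^N$, the left square of (3) says that $\mathcal KH_2=G_T\circ H_2$, with $\mathcal K$ applied to each of the $2N$ components. Thus the images of these observables under $\mathcal K$ are functions of the same observables. They are universal because they do not depend on $T$, and under (iii) they separate the points of $\widehat U_T$.

## Equations from Data and Exact Forecasts

When $g$ is SI-invertible, part (i) gives the forecasting equations of [3] in the form

$$
x_{n+1}=g(u_n,x_n),\qquad u_{n+1}=\Gamma(x_n,x_{n+1}). \tag{4}
$$

Started from the values $(u_0,x_0)$ of a $T$-run, and with the exact $\Gamma$, they reproduce the future of that run. This does not require $T$ to be invertible or continuous. The right square of (3) expresses the same fact: $H_2$ may lose information about the past of an orbit, but it loses none about its future.

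## Methods and Proof

Let $R$ be the set of all runs. Since $g$ is continuous, the equations (1) make $R$ a closed subset of the compact space $U^{\mathbb Z}\times X^{\mathbb Z}$, so $R$ is compact. Time translates of runs are runs. Hence an identity that holds on all runs at time $0$ holds on all runs at every time.

For maps $p$ and $q$ defined on $R$, we say that $p$ *determines* $q$ if $p(z)=p(z')$ implies $q(z)=q(z')$. Equivalently, $q=f\circ p$ for a unique map $f$ on $p(R)$.

**Lemma.** *If $p$ and $q$ are continuous maps from $R$ into Hausdorff spaces and $p$ determines $q$, then this map $f$ is continuous.*

*Proof.* For a closed set $C$, the set $f^{-1}(C)=p(q^{-1}(C))$ is a continuous image of a compact set, and so is closed. ∎

**Proof of the Theorem.**

*Step 1: the pair determines the last input.* On any run, $x_0=g(u_{-1},x_{-1})$. By SI-invertibility, $(x_{-1},x_0)$ therefore determines $u_{-1}$. The Lemma gives a continuous map $D$, defined on all pairs of successive states of runs, with

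$$
D(x_{n-1},x_n)=u_{n-1}\qquad\text{on every run.} \tag{5}
$$

On $Y_T$, put $\Gamma:=T\circ D$ and $G_T(a,b):=(b,g(\Gamma(a,b),b))$. By (1) and (5), these maps satisfy (i).

*Step 2: the history determines the state.* Assume the USP from now on. Let $(u,x)$ and $(u',x')$ be runs with $u_n=u'_n$ for all $n<0$. Put $y_n:=x'_n$ for $n\le0$, and $y_{n+1}:=g(u_n,y_n)$ for $n\ge0$. Then $y$ is a solution for $u$, so $y=x$, and hence $x'_0=x_0$.

Thus $\overleftarrow u^{\,0}$ determines $x_0$. Every $w\in\overleftarrow U$ is the history of a run, since we may extend it arbitrarily to an input and take the solution. The Lemma gives a continuous map $h$ on $\overleftarrow U$ with

$$
h(\overleftarrow u^{\,n})=x_n\qquad\text{on every run.} \tag{6}
$$

Its image is $X_U$. On a run with $\overleftarrow u^{\,0}=w$ and $u_0=v$, the equation $x_1=g(u_0,x_0)$ is exactly (2). So $h$ is a universal semi-conjugacy. If $h'$ is another, then (2) makes $n\mapsto h'(\overleftarrow u^{\,n})$ a solution for each input $u$, and the USP gives $h'=h$.

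*Step 3: reading off the dynamics.* By (6) and (5), on every $T$-run,

$$
\overleftarrow u^{\,n}\ \overset{H_2}{\longmapsto}\ (x_{n-1},x_n)\ \overset{D}{\longmapsto}\ u_{n-1}. \tag{7}
$$

As the $T$-run and $n$ vary, the three entries range over exactly $\widehat U_T$, $Y_T$ and $U$. For $Y_T$ this is the definition. For the other two, each point of $\widehat U_T$ or $U$ extends to an orbit because $T$ is surjective, and each orbit has a solution. The maps $\widehat T$, $G_T$ and $T$ act on their respective entries by replacing $n$ with $n+1$. Hence both arrows in (7) are semi-conjugacies, which proves (ii).

*Step 4: the last input determines the history.* If $T$ is a homeomorphism, the map

$$
J:U\to\widehat U_T,\qquad J(v):=(\ldots,T^{-2}v,T^{-1}v,v),
$$

is continuous, and it sends the last entry of (7) back to the first. So $H_2$, $D$ and $J$ form a cycle of continuous maps, and going once round it from any of the three spaces is the identity. Each map therefore has a continuous inverse, namely the composite of the other two. This proves (iii), with $H_2^{-1}=J\circ D$ on $Y_T$. ∎

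## Discussion

The table compares this proof with the existing one, counting the results on which the latter depends.

| Task | Proof in [4, 5] | Proof above |
|---|---|---|
| The state depends only on the history | Nested intersections, identified with values of solutions [5, Lemma 1, Remark 1] | Continue one solution with the other input |
| $h$ is continuous | Upper semicontinuity from a Hausdorff limit and a finite subcover, then lower semicontinuity [5, Lemma 2, Remark 2] | The Lemma |
| $H_2$ is onto and intertwines | Verified from the properties of $h$ [4, Theorem 1] | Read off from (7) |
| $H_2$ is a homeomorphism | An injectivity argument, with compactness of $\widehat U_T$ used implicitly | Explicit inverse $J\circ D$ |
| Conjugacy with $(U,T)$ | A separate conjugacy between $T$ and $\widehat T$ | The same cycle |

Most of the saving is in the first two rows. One could instead obtain the second row from the theorem of Ortega and Rossmannek [7, Section 2.2]. That theorem is more general than is needed here. It is phrased as hemi-continuity of a set-valued solution map and is derived from a theory of abstract dynamical systems. Since it assumes uniqueness of left-infinite solutions, the continuation argument of Step 2 would still be required, as would the other three steps. In our proof its role is played by the one-line Lemma, which also gives the continuity of $D$ and hence of $H_2^{-1}$.

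The proof draws on four assumptions, and none can simply be omitted.

- **SI-invertibility.** Let $X$ have one point, $U$ two points, and $T$ be the identity. The USP holds, but $H_2$ is not injective on $\widehat U_T$.
- **The USP.** Let $U$ have one point, $X$ two points, and $g(v,a)=a$. Then $g$ is SI-invertible, but the one-point space $\widehat U_T$ cannot map onto the two-point space $Y_T$.
- **Invertibility in (iii).** Let $U=X$ be the circle, $T$ the doubling map, and $g(v,a)=v$. Then $g$ is SI-invertible and has the USP, but $H_2(w)=(w_{-2},w_{-1})$ does not determine $w_{-3}$.
- **Compactness of $X$.** Let $U=[0,1]$ and $Tv=v^2$. Let $X$ be the set $\overleftarrow U$ with the supremum metric, and let $g(v,a)=\sigma_va$. Then $g$ is continuous and SI-invertible, and the only solution for $u$ is $x_n=\overleftarrow u^{\,n}$. As $v\downarrow0$, the history $J(v)$ tends to $J(0)$ in $\widehat U_T$ but stays at distance $1$ from it in $X$. So the map defined by (6) is discontinuous on $\widehat U_T$.

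Finally, the proof never uses a metric. The theorem therefore holds, with the same proof, when $U$ and $X$ are nonempty compact Hausdorff spaces.
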